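# VARYING DEGREE REGRESSION UNDER AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

## THE RATE $p/n$ IN TRUNCATED MEAN SQUARE FOR LIPSCHITZ OBJECTIVES

*AMS subject classifications.* Primary 62G08; secondary 62G35, 62J05, 41A46.

*Key words and phrases.* Polynomial regression, sieve estimator, M-estimator, quantile regression, arbitrary design, local metric entropy.

## SUMMARY

A regression function $g^0$ is estimated by minimizing a sample objective over a subset of a $p$-dimensional linear space. The objective must be Lipschitz in the fitted value, identify $g^0$ with quadratic curvature, and satisfy a first-moment tail condition. It need not be convex. We prove that the mean of $\min\{(\hat g-g^0)^2,1\}$ is at most a constant times the sum of $p/n$ and the approximation error. The constant depends on neither the design distribution nor the space. There is no eigenvalue, leverage or growth condition, and no logarithmic factor.

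The proof rests on a metric entropy theorem. Truncate the members of any $p$-dimensional function space at $\pm1$. Under any probability measure, those of $L^2$ norm at most $r$ can be covered by $(38/\epsilon)^{120p}$ balls of radius $\epsilon r$, for every $r>0$ and $0<\epsilon\le1$.

---

**1. Introduction.** Let $(x_t,y_t)$, $1\le t\le n$, be regression data with design points in a measurable space. The $x_t$ are either iid from a distribution $\mu$, or fixed, in which case $\mu$ denotes their empirical distribution. Given the design, the $y_t$ are independent with laws $P(\cdot\mid x_t)$. We wish to estimate a measurable function $g^0$, for instance the one in $y_t=g^0(x_t)+e_t$.

Choose a linear space $V$ of measurable functions with $\dim V\le p$, a nonempty subset $\Theta\subset V$, and a measurable objective $s$. Let $\hat g\in\Theta$ be any measurable estimator satisfying

$$\sum_{t=1}^n s(y_t,x_t,\hat g(x_t))\le\inf_{g\in\Theta}\sum_{t=1}^n s(y_t,x_t,g(x_t))+p.\tag{1.1}$$

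The slack $p\ge1$ spares us from assuming that the infimum is attained. The set $\Theta$ is arbitrary, so it can carry restrictions supplied by scientific theory.

Wolfinger and Gallant (1989) call such minimizers least mean distance estimators. They study polynomials under a beta design. With a norm constraint on $\Theta$ and an eigenvalue condition on the design matrix, they obtain almost sure rates in Sobolev-type norms. In their example $p$ can grow no faster than $n^{2/13}$, and the rates are well short of those of Cox (1988) for least squares. Their paper raises three questions:

- How fast may $p$ grow for the class as a whole?
- Do Cox's rates depend on least squares being a projection?
- Is there a theory for general designs, including the Gaussian and the gamma?

We address these questions in truncated mean square,

$$d_\mu^2(f)=\int\min(f^2,1)\,d\mu .$$

Some truncation is unavoidable if the design is unrestricted (Remark 4.1). If $|g^0|\le 1/2$ and the estimate is clipped to $[-1/2,1/2]$, its ordinary squared $L^2(\mu)$ error is at most $d_\mu^2(\hat g-g^0)$. Define

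$$D(y,x,u)=s(y,x,g^0(x)+u)-s(y,x,g^0(x)),\qquad \bar D(x,u)=E[D(y,x,u)\mid x],$$

and let $\Delta(g)=\int\bar D(x,g(x)-g^0(x))\,d\mu(x)$ be the excess risk. Under the Lipschitz, curvature and tail assumptions of Section 2, we prove

$$E\,d_\mu^2(\hat g-g^0)\le C\Big\{\frac pn+\inf_{g\in\Theta}\Delta(g)\Big\}.\tag{1.2}$$

The constant does not depend on $n$, $p$, $\mu$, $V$ or $\Theta$.

One line of earlier work obtains the rate $p/n$, in untruncated norms, by restricting the design. Yohai and Maronna (1979) require $p$ times the largest leverage to vanish. Portnoy (1984) allows $p\log p/n\to0$ for sufficiently regular designs. Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) use eigenvalue conditions and a growth condition on the supremum norm of the basis, which is infinite for Hermite and Laguerre polynomials. Chinot, Lecué and Lerasle (2020) need a local Bernstein condition, which they verify through an equivalence of norms. Cattaneo, Feng and Shigida (2024) treat locally supported bases.

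A second line leaves the design free and pays a logarithm. Examples are Theorem 11.3 of Györfi, Kohler, Krzyżak and Walk (2002), for truncated least squares, and the VC bounds of Baraud, Birgé and Sart (2017), for $\rho$-estimators. Mourtada, Vaškevičius and Zhivotovskiy (2021) remove the logarithm from the expected risk of truncated least squares, using a leave-one-out identity for that estimator. Their high-probability bound, for another estimator, has the term $p\log(n/p)$. Their bounds have constant one in front of the approximation error, which (1.2) does not. To our knowledge, a bound with neither a design condition nor a logarithm has not been available for robust objectives, even for least absolute deviations.

The logarithm comes from the entropy calculation. VC theory covers the truncated functions of norm at most $r$ by $(C/\epsilon r)^{Cp}$ balls of radius $\epsilon r$. Theorem 3.2 removes $r$ from this bound. The closest geometric result that we know is due to Clarkson, Wang and Woodruff (2019). For vectors $v$ in a $p$-dimensional subspace with $\sum_t\min(v_t^2,1)\le k$, they find one set of about $pk$ coordinates, up to logarithms, that contains every large coordinate. Counting patterns on that set still costs a factor $\log p$. The covering bounds of Jambulapati, Lee, Liu and Sidford (2023) for related losses also contain logarithms. We use instead a random set of at most $k$ coordinates.

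The following examples show the scope of (1.2).

EXAMPLES. In (a)–(d), $y=g^0(x)+e$ with $e$ independent of $x$, and $s=\rho(y-g)$.

(a) *The M-estimator of Wolfinger and Gallant.* Here $\rho(u)=\log\cosh(u/2)$. Assume $E\rho'(e)=0$ and $E|e|<\infty$.

(b) *Quantile regression.* Here $\rho(u)=u(\alpha-1\{u<0\})$ with $0<\alpha<1$. Assume $P(e\le0)=\alpha$ and $E|e|<\infty$, and let $e$ have a bounded density that is bounded away from zero near $0$.

(c) *The Cauchy likelihood.* Here $\rho(u)=\log(1+u^2)$. Let $e$ have an even density that is strictly decreasing on $[0,\infty)$, and assume $E\log(1+|e|)<\infty$.

(d) *The biweight.* Here $\rho(u)=1-(1-u^2)_+^3$. The density is even and strictly decreasing as in (c), and no moment is required.

(e) *The logit model.* Here $y\in\{0,1\}$, $P(y=1\mid x)=1/(1+\exp(-g^0(x)))$ and $s=\log(1+\exp g)-yg$. Assume $|g^0|\le b$.

In each case (1.2) holds, and $\Delta(g)\le C\int(g-g^0)^2d\mu$.

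Now let $V$ be the polynomials of degree less than $p$. Suppose that $g^0=\sum_{j\ge1}\theta_j\varphi_j$ in $L^2(\mu)$, where the $\varphi_j$ are the orthonormal polynomials of $\mu$. For beta, Gaussian and gamma designs, every square integrable function has such an expansion. Suppose also that $\Theta$ contains the partial sum $g^0_p=\sum_{j\le p}\theta_j\varphi_j$. Then all five estimators are consistent in $d_\mu$ whenever

$$p\to\infty\quad\text{and}\quad p/n\to0 .$$

If Cox's norm $\|g^0\|_{2m}=(\sum_jj^{2m}\theta_j^2)^{1/2}$ is finite and $p\asymp n^{1/(2m+1)}$, then

$$E\,d_\mu^2(\hat g-g^0)=O(n^{-2m/(2m+1)}).\tag{1.3}$$

For a beta design, let $h$ be the maximum of $1/2$ and its two parameters. If in addition $m>h$ and $0\le\ell<m$, then

$$\|\hat g-g^0\|_{2\ell}=O_P(n^{-(m-\ell)/(2m+1)}).\tag{1.4}$$

This is Cox's least squares rate. For $m=3$, $\ell=2$ and $h=1/2$ in Example (a), it is $n^{-1/7}$ in probability with one error moment. Wolfinger and Gallant obtain about $n^{-11/244}$, almost surely, with eight moments.

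Section 2 gives the assumptions and Section 3 the results. Section 4 verifies the examples and shows the limits of (1.2). Section 5 proves the theorems, and the Appendix proves the lemma behind the entropy bound.

**2. The assumptions.** All three assumptions concern the objective and the conditional law of the response. They are required for every $x$.

ASSUMPTION S1. There is a constant $L$ such that $|D(y,x,u)-D(y,x,u')|\le L|u-u'|$ for all $y,u,u'$.

ASSUMPTION S2. There is a constant $c_0>0$ such that $\bar D(x,u)\ge c_0\min(u^2,1)$ for all $u$.

ASSUMPTION S3. There are a continuous concave nondecreasing function $w$ on $[0,\infty)$ with $w(0)=0$, a constant $A\ge1$, and a nonnegative random variable $G$ with $EG<w(\infty)\le\infty$, such that:

(i) $D(y,x,u)\ge-(A-1)\,w(|u|)$ for all $y$ and $u$;

(ii) each of the two variables

$$G^\pm(y,x)=\sup_{u\ge0}\{w(u)-D(y,x,\pm u)\}$$

satisfies $P(G^\pm>z\mid x)\le P(G>z)$ for all $z$.

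REMARK 2.1. Assumption S3 is a condition at infinity in the spirit of Huber (1967). The function $w$ describes the growth of the objective, and $G^\pm$ measures how far one observation can fall short of that growth. If $w$ is bounded, (i) gives $G^\pm\le Aw(\infty)$. In that case we may and do take $G$ bounded.

REMARK 2.2. There are no rate constraints. The design matrix may be singular, and the members of $V$ need not be integrable.

**3. Statement of the main results.** Put

$$\tau(u)=\max\{-1,\min(u,1)\},\qquad\chi(u)=\tau(u)^2=\min(u^2,1).$$

Both are applied to vectors coordinatewise, and $\|\cdot\|$ is the Euclidean norm. For a random variable $Z$ define

$$[Z]_p=\inf\{C>0:E\exp(|Z|/C)\le e^p\}.$$

By convexity this is a norm, and $[Z]_p\le2[Z]_{2p}$. By the inequalities of Jensen and Markov, $[Z]_p\le C$ implies

$$E|Z|\le Cp,\qquad P\{|Z|>C(p+z)\}\le e^{-z}\quad(z\ge0).\tag{3.1}$$

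The random suprema below are taken over continuous functions of a finite-dimensional parameter, so they are measurable.

LEMMA 3.1. *Let $W\subset\mathbb R^n$ be a subspace of dimension at most $p$, and let $k\ge p$. There is a random set $S\subset\{1,\dots,n\}$, whose law depends only on $W$, $p$ and $k$, such that every $v\in W$ with $\sum_t\chi(v_t)\le k$ satisfies*

$$P\Big\{|S|\le k\ \text{ and }\ \sum_{t\notin S}v_t^2\le\frac{72k^2}{p}\Big\}\ge\Big(\frac p{4k}\Big)^{18p}.$$

PROOF. This is given in the Appendix. ∎

THEOREM 3.2. *Let $\mu$ be any probability measure and $W$ any linear space of measurable functions with $\dim W\le p$. For every $r>0$ and $0<\epsilon\le1$, the set*

$$\{\tau(f):f\in W,\ \|\tau(f)\|_{L^2(\mu)}\le r\}$$

*can be covered by at most $(38/\epsilon)^{120p}$ closed $L^2(\mu)$ balls of radius $\epsilon r$ with centers in the set.*

The next lemma bounds an offset process of the kind studied by Liang, Rakhlin and Sridharan (2015).

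LEMMA 3.3. *Let $W\subset\mathbb R^n$ be a subspace of dimension at most $p$. Let $\zeta_1,\dots,\zeta_n$ be independent random $\Lambda$-Lipschitz functions on $[-1,1]$, with $\zeta_t(0)=0$ and $E\zeta_t(u)=0$ for all $u$. For $\epsilon>0$ put*

$$Z=\sup_{v\in W}\sum_t\{\zeta_t(\tau(v_t))-\epsilon\chi(v_t)\}.$$

*Then $Z\ge0$ and $[Z]_p\le C\Lambda^2/\epsilon$, where $C$ is absolute.*

PROOF. Taking $v=0$ gives $Z\ge0$. By scaling assume $\Lambda=1$. For $f\in\tau(W)$ let $X_f=\sum_t\zeta_t(f_t)$. Hoeffding's inequality gives

$$P(|X_f-X_{f'}|>z\|f-f'\|)\le2e^{-z^2/2}.$$

We use Dudley's inequality in its tail form (Vershynin, 2018, Theorem 8.1.6). For a process with these increments, on a set $F$ with covering numbers $N(F,\delta)$, it states that with probability at least $1-2e^{-z}$,

$$\sup_{f,f'\in F}|X_f-X_{f'}|\le C\Big\{\int_0^\infty\sqrt{\log N(F,\delta)}\,d\delta+\sqrt z\,\operatorname{diam}F\Big\}.$$

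Apply Theorem 3.2 to the uniform measure on $\{1,\dots,n\}$. Since $X_0=0$, with the same probability

$$\sup_{\|f\|\le r}X_f\le C_1r(\sqrt p+\sqrt z).$$

Fix $z\ge0$ and put $r_j=2^j\cdot8C_1\sqrt{p+z}/\epsilon$ for $j\ge0$. Use the last bound with radius $r_j$ and with $4^j(p+z)$ in place of $z$. Outside an event of probability at most $\sum_j2\exp\{-4^j(p+z)\}\le e^{-z}$, we have

$$\sup_{\|f\|\le r_j}X_f\le\epsilon r_j^2/4\quad\text{for all }j\ge0 .$$

If $r_{j-1}<\|f\|\le r_j$, this gives $X_f\le\epsilon\|f\|^2$. Hence $Z\le\epsilon r_0^2/4=16C_1^2(p+z)/\epsilon$. Integrating the tail gives $E\exp\{\epsilon Z/(64C_1^2)\}\le\frac43e^{p/4}\le e^p$. ∎

Heavy tails are handled by the following lemma. It says that a random fraction $\pi$ of the observations accounts for only that fraction of the dimension.

LEMMA 3.4. *Let $W$ be as in Lemma 3.3 and let $0<\epsilon\le1$. For $B\subset\{1,\dots,n\}$ put*

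$$\Psi_\epsilon(B)=\sup_{v\in W}\Big\{\sum_{t\in B}\chi(v_t)-\epsilon\sum_{t=1}^n\chi(v_t)\Big\}.$$

*If the indices belong to $B$ independently, each with probability at most $\pi\le\epsilon/4$, then $E\Psi_\epsilon(B)\le C\pi p/\epsilon^2$, where $C$ is absolute.*

PROOF. Since $\Psi_\epsilon$ increases with $B$, assume that each probability equals $\pi>0$. Let $J=\lfloor\epsilon/(4\pi)\rfloor\ge\epsilon/(8\pi)$. With independent uniform variables $U_t$, put

$$B_i=\{t:(i-1)\pi<U_t\le i\pi\},\qquad 1\le i\le J.$$

These sets are disjoint, and each has the law of $B$. Let $B^+$ be their union.

Fix the sets. Take any $v^1,\dots,v^J\in W$, and let $v=\sum_i\sigma_iv^i$ with independent random signs $\sigma_i$. For every $t$,

$$E_\sigma\chi(v_t)\le\min\Big\{1,\sum_i(v_t^i)^2\Big\}\le\sum_i\chi(v^i_t).$$

For $t\in B_i$ we also have $E_\sigma\chi(v_t)\ge\chi(v_t^i)/2$, because $\max(|a+b|,|a-b|)\ge|b|$. Averaging over the signs and then optimizing over the $v^i$ gives

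$$\Psi_{\epsilon/2}(B^+)\ge\frac12\sum_{i=1}^J\Psi_\epsilon(B_i).$$

Since $J\pi\le\epsilon/4$, the left side is at most

$$\sup_{v\in W}\sum_t\big\{(1\{t\in B^+\}-J\pi)\chi(v_t)-\tfrac\epsilon4\chi(v_t)\big\}.$$

By Lemma 3.3 with $\zeta_t(u)=(1\{t\in B^+\}-J\pi)u^2$, this has mean at most $Cp/\epsilon$. Divide by $J/2$. ∎

Write $d_n^2(f)=n^{-1}\sum_t\chi(f(x_t))$. The next theorem takes the place of an eigenvalue assumption.

THEOREM 3.5. *Let the $x_t$ be iid from any $\mu$, let $W$ be a linear space of measurable functions with $\dim W\le p$, and let $0<\epsilon\le1$. Then*

$$Z=n\sup_{f\in W}\big\{|d_n^2(f)-d_\mu^2(f)|-\epsilon\,[d_n^2(f)+d_\mu^2(f)]\big\}$$

*satisfies $[Z]_p\le C/\epsilon$, where $C$ is absolute.*

Write $D_t(u)=D(y_t,x_t,u)$.

THEOREM 3.6. *Under Assumptions S1–S3 there are constants $c,C>0$, depending only on $L$, $c_0$, $A$, $w$ and the law of $G$, with the following property. For every $n$, every fixed or iid design, and every $V$ with $\dim V\le p$, there is a random variable $R\ge0$ such that almost surely*

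$$\sum_{t=1}^nD_t\big(g(x_t)-g^0(x_t)\big)\ge c\,n\,d_\mu^2(g-g^0)-R\quad\text{for all }g\in V,$$

*and $ER\le Cp$. If $G$ is bounded, then $[R]_p\le C$.*

COROLLARY. *Under Assumptions S1–S3, every estimator (1.1) satisfies (1.2). Suppose in addition that $G$ is bounded, and fix $g\in\Theta$ with $\sup|g-g^0|\le1$. Then for every $z\ge0$, with probability at least $1-2e^{-z}$,*

$$d_\mu^2(\hat g-g^0)\le C\Big\{\frac{p+z}n+\Delta(g)\Big\}.$$

*The constants depend only on the quantities listed in Theorem 3.6.*

PROOF. For any fixed $g\in\Theta$, Theorem 3.6 and (1.1) give

$$c\,n\,d_\mu^2(\hat g-g^0)\le\sum_tD_t\big(g(x_t)-g^0(x_t)\big)+p+R.\tag{3.2}$$

Given the design, the sum is integrable by S1 and has nonnegative mean by S2. Taking the conditional and then the unconditional expectation proves (1.2).

If $\sup|g-g^0|\le1$, the summands are independent and bounded by $L$. Their second moments add to at most $L^2n\,d_\mu^2(g-g^0)\le L^2n\Delta(g)/c_0$. By Bernstein's inequality, their sum exceeds $2n\Delta(g)+Cz$ with probability at most $e^{-z}$. Now apply (3.1) to $R$. ∎

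REMARK 3.1. When $G$ is bounded, the degree can be chosen from the data. Take spaces $V_p$ with $\dim V_p\le p$, and let $R_p$ and $C$ be as in Theorem 3.6. Fix $\kappa\ge2C$. Minimize $\sum_ts(y_t,x_t,g(x_t))+\kappa p$ over $p\ge1$ and $g\in V_p$, to within one. By (3.1),

$$E\sup_p(R_p-\kappa p)_+\le C\sum_{p\ge1}e^{-p}\le C.$$

The argument for (3.2) then bounds the risk by a constant, depending also on $\kappa$, times $\inf_p\{p/n+\inf_{V_p}\Delta\}$.

REMARK 3.2. Least squares violates S1, but Theorem 3.5 covers it directly. Suppose the errors have conditional mean zero and variance at most $\sigma^2$. The projection onto $V$ has expected in-sample mean squared error at most $\sigma^2p/n+\inf_V\int(g-g^0)^2d\mu$. Theorem 3.5, applied with $\epsilon=1/3$ to the span of $V$ and $g^0$, bounds $E\,d_\mu^2(\hat g-g^0)$ by twice this quantity plus $Cp/n$.

**4. Application to the examples.** Assumption S1 is immediate in all five cases. We check S2, S3 and the bound $\bar D(x,u)\le Cu^2$.

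In (a) and (b), $\bar D$ is convex with $\bar D(0)=\bar D'(0)=0$. Its second derivative is $E\rho''(e-u)$ in (a) and the error density in (b). In both cases it is bounded, and it is bounded away from zero near $0$. This gives S2 and the upper bound. Next, $\rho(u)\ge a_1|u|-a_2$ for some $a_1>0$ and $a_2\ge0$, and $\rho(u)\le L|u|$. So S3 holds with

$$w(u)=a_1u,\qquad A=1+L/a_1,\qquad G=(a_1+L)|e|+a_2 .$$

In (c) and (d), $\rho$ is even and has two bounded continuous derivatives. Also $\rho'\ge0$ on $[0,\infty)$ and $\rho'>0$ on $(0,1)$. If $f$ is the error density, then $\bar D$ is even and

$$\bar D'(u)=\int_0^\infty\rho'(z)\{f(u-z)-f(u+z)\}\,dz>0\quad(u>0).$$

Write $f$ as a mixture of uniform densities on intervals $[-a,a]$. Then $\bar D''(0)$ is the corresponding average of $\rho'(a)/a$. It is positive because strict decrease of $f$ puts mixing mass on $0<a<1$. This gives S2, and boundedness of $\rho''$ gives the upper bound.

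For S3 in (c), take $w(u)=\log(1+u)$. We have $\rho(a+a')\le\rho(a)+2w(|a'|)$ and $w(|u|)\le\rho(u)+1$. Hence $A=3$ and $G=4w(|e|)+1$ will do.

For S3 in (d), take $w(u)=\min(u/K,1)$ and $A=1+\max(LK,1)$, and put

$$G=\rho(e)+\sup_u\{w(|u|)-\rho(e-u)\}.$$

The supremum lies in $[0,1]$, and for each $e$ it tends to zero as $K\to\infty$. Thus $EG\to E\rho(e)<1=w(\infty)$. For large $K$, S3 holds with $G$ bounded.

In (e), $\bar D$ is convex in $u$ with zero derivative at $0$. Its second derivative is at most $1/4$, and on $[-1,1]$ it has a positive lower bound depending only on $b$. This gives S2 and the upper bound. For S3 take $w(u)=\min(u,K)$ with $K\ge b+1$. Note that $s\ge0$, that $s\le b+1$ at $g^0(x)$, and that $s(0,x,g)\ge g$ and $s(1,x,g)\ge-g$. These facts give $A=2$ and

$$G^+\le2b+1+Ky,\qquad G^-\le2b+1+K(1-y).$$

Take $G=2b+1+K\xi$, where $\xi$ is Bernoulli with mean $1/(1+e^{-b})$. Then $G$ is bounded, and $EG<K$ for large $K$.

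In particular, the logistic log-likelihood ratio is at most $C(p+z)$ with probability at least $1-e^{-z}$, on every design, with $C$ depending only on $b$. Some restriction on $g^0$ is needed here. Chardon, Pathak and Zhivotovskiy (2026) show that the worst case over all designs and all true parameters has order $p\log(en/p)+z$ when $n\ge p\ge3$.

We turn to the polynomial rates. In every example

$$\Delta(g_p^0)\le C\sum_{j>p}\theta_j^2 .$$

This tends to zero, and it is at most $Cp^{-2m}\|g^0\|_{2m}^2$. Consistency and (1.3) now follow from (1.2). By Jackson's theorem, (1.3) also holds with $\Theta=V$ for every design on $[0,1]$ when $g^0\in C^m[0,1]$.

For the beta design, Cox (1988) shows that $B(p)=\sup_x\sum_{j\le p}\varphi_j^2(x)=O(p^{2h})$. By the Cauchy–Schwarz inequality, $\|q\|_\infty^2\le B(p)\int q^2d\mu$ for $q\in V$. If $\|q\|_\infty\ge1$, then

$$d_\mu^2(q)\ge\|q\|_\infty^{-2}\int q^2d\mu\ge1/B(p).$$

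So $d_\mu^2(q)<1/B(p)$ implies $d_\mu(q)=\|q\|_{L^2(\mu)}$.

Take $q=\hat g-g_p^0$. By (1.3) and the triangle inequality for $d_\mu$, we have $d_\mu(q)=O_P(p^{-m})$. Since $m>h$, it follows that $\|q\|_{L^2(\mu)}=O_P(p^{-m})$. Finally,

$$\|\hat g-g^0\|_{2\ell}\le p^\ell\|q\|_{L^2(\mu)}+p^{\ell-m}\|g^0\|_{2m},$$

which proves (1.4).

REMARK 4.1. The truncation in (1.2) cannot be dropped. Let $g^0=0$, let $\mu\{1\}=1/n=1-\mu\{0\}$ with $n\ge2$, and let $V$ be spanned by $\varphi$, where $\varphi(0)=1$ and $\varphi(1)=H$. Use the exact minimizer over $V$ in Example (a), with normal errors. With probability at least $1/4$ the point $1$ is not sampled. The coefficient $\hat\theta$ is then almost surely nonzero and does not depend on $H$, while $\int\hat g^2d\mu\ge\hat\theta^2H^2/n$. The untruncated risk is therefore unbounded in $H$.

REMARK 4.2. For least absolute deviations, no moment of order less than one can replace the first moment. Take $g^0=0$, $p=1$, and a fixed design with $n=k+1$, $\varphi(x_1)=1$ and $\varphi(x_t)=1/(2k)$ for $t>1$. The last $k$ terms of $\sum_t|e_t-\theta\varphi(x_t)|$ have total slope at most $1/2$, so the minimizer is $\hat\theta=e_1$. Hence

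$$nE\,d_\mu^2(\hat g)\ge kP(|e|\ge2k).$$

This is unbounded in $k$ when $P(|e|>z)\asymp z^{-\beta}$ with $\beta<1$.

**5. Proof of main theorems.** For Theorem 3.2 we first use Lemma 3.1 to count separated vectors. We then apply the random sampling argument of Dudley (1978), with this count in place of the usual VC bound. Theorem 3.5 follows by symmetrization. For Theorem 3.6 we bound the objective below by a bounded part and a tail part, which are controlled by Lemmas 3.3 and 3.4.

PROOF OF THEOREM 3.2. *Step 1: vectors.* Let $k\ge p$ and $0<\delta\le1$. Suppose that $v^1,\dots,v^M$ lie in a subspace of $\mathbb R^N$ of dimension at most $p$, and that

$$\|\tau(v^i)\|^2\le k,\qquad\|\tau(v^i)-\tau(v^j)\|>\delta\sqrt k\quad(i\ne j).$$

We claim that

$$M\le\Big(\frac{5k}{p\delta}\Big)^{20p}.\tag{5.1}$$

By Lemma 3.1 and averaging, there is a fixed $S$ with $|S|\le k$ such that at least $M(p/4k)^{18p}$ of the vectors satisfy $\sum_{t\notin S}(v_t^i)^2\le72k^2/p$. We sort these vectors into classes.

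Their restrictions to the complement of $S$ lie in a Euclidean ball of radius $k\sqrt{72/p}$, in a space of dimension at most $p$. By the usual volume bound, this ball can be covered by at most

$$\big(1+8\sqrt{72k/p}\,/\delta\big)^p\le\Big(\frac{69k}{p\delta}\Big)^p$$

balls of radius $\delta\sqrt k/4$. Assign each vector to one ball that contains its restriction.

For the coordinates in $S$, take a grid on $[-1,1]$ that includes both endpoints, has mesh at most $\delta/2$, and has at most $6/\delta$ points. Record whether $v_t>a$, for each $t\in S$ and each grid point $a$. In dimension at most $p$, a family of $m$ half-spaces produces at most $\sum_{i\le p}\binom mi$ membership patterns. Here $m\le6k/\delta$, so there are at most $\{6ek/(p\delta)\}^p$ patterns.

If two vectors have the same ball and the same pattern, their truncations are at squared distance at most $\delta^2k/4+\delta^2k/4$. So each class contains at most one vector. Since $4^{18}\cdot69\cdot6e<5^{20}$, (5.1) follows.

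*Step 2: general measures.* Let $f_1,\dots,f_M$ belong to the set in the theorem, with pairwise distances greater than $\epsilon r$. It suffices to bound $M$, because a maximal separated set is a cover. Truncated functions have norm at most one, so we may assume $r\le1$. We may also assume $\log M\ge p$.

Draw $N=\lceil64\log M/(\epsilon r)^2\rceil$ independent points $x_t$ from $\mu$, and put $\kappa=Nr^2$. Then

$$64\epsilon^{-2}\log M\le\kappa\le65\epsilon^{-2}\log M.$$

The functions $f_i^2$ and $(f_i-f_j)^2/4$ take values in $[0,1]$. Chernoff's bounds give

$$P\Big\{\sum_tf_i^2(x_t)>2\kappa\Big\}\le e^{-\kappa/3}\le M^{-21}$$

and, for $i\neq j$,

$$P\Big\{\sum_t(f_i-f_j)^2(x_t)\le\epsilon^2\kappa/2\Big\}\le e^{-\epsilon^2\kappa/32}\le M^{-2}.$$

Since $M^{-20}+1/2<1$, some sample avoids all these events. On that sample (5.1) applies with $k=2\kappa$ and $\delta=\epsilon/2$. With $y=(\log M)/p$ it gives

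$$y\le20\log(1300y/\epsilon^3)\le y/2+20\log(52000/\epsilon^3),$$

where we used $\log(y/40)\le y/40$. Since $52000<38^3$, we obtain $y\le120\log(38/\epsilon)$. ∎

PROOF OF THEOREM 3.5. Let $x_1',\dots,x_n'$ be an independent copy of the design. Write $a_t=\chi(f(x_t))$ and $a_t'=\chi(f(x_t'))$. By Jensen's inequality $[Z]_p\le[Z']_p$, where

$$Z'=\sup_{f\in W}\Big\{\Big|\sum_t(a_t-a_t')\Big|-\epsilon\sum_t(a_t+a_t')\Big\}.$$

Exchanging $x_t$ and $x_t'$ leaves the second sum unchanged. We may therefore insert independent random signs $\sigma_t$ in the first sum without changing the law of $Z'$. The resulting variable is at most the sum of the four nonnegative variables

$$\sup_f\sum_t(\pm\sigma_t-\epsilon)a_t,\qquad\sup_f\sum_t(\pm\sigma_t-\epsilon)a_t'.$$

Given the points, Lemma 3.3 applies to each, with $\zeta_t(u)=\pm\sigma_tu^2$. Its bound does not depend on the points, so it also holds unconditionally. The triangle inequality for $[\cdot]_p$ finishes the proof. ∎

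PROOF OF THEOREM 3.6. Let $W$ be the span of $V$ and $g^0$, so that $\dim W\le2p$. Until Step 4 we condition on the design and identify a member of $W$ with its vector of values $v$. Write $G_t^\pm=G^\pm(y_t,x_t)$ and $G_t=\max(G_t^+,G_t^-)$. Assumption S3 gives

$$D_t(\pm u)\ge w(u)-\min\{G_t^\pm,Aw(u)\}\qquad(u\ge0).\tag{5.2}$$

By Remark 2.1, either $G$ is bounded, or both $G$ and $w$ are unbounded. Fix $0<\gamma\le\min(c_0,1)$ with $EG+\gamma<w(\infty)$. Choose $K\ge1$ with $w(K)\ge EG+\gamma$, and put $z_0=w(2K)$. In the unbounded case take $K$ so large that also

$$z_0\ge1,\qquad Az_0P(G>Az_0)\le\gamma/32.\tag{5.3}$$

This is possible because $EG<\infty$.

*Step 1: decomposition.* In the bounded case, let $b_0$ be a bound for $G$ and put $H_t=0$. In the unbounded case, put $b_0=Az_0$ and

$$H_t(u)=\int_{z_0}^\infty1\{w(|u|)>z\}\,\big[1-A\,1\{G_t>Az\}\big]\,dz .$$

In both cases $H_t(u)=0$ for $|u|\le2K$. Define

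$$\Gamma_t^\pm=w(K)-\min(G_t^\pm,b_0).$$

These variables are bounded by a constant and have mean at least $\gamma$. We claim that

$$D_t(\pm u)\ge\Gamma_t^\pm+H_t(u)\qquad(u\ge K).\tag{5.4}$$

This is immediate from (5.2) in the bounded case, and for $u\le2K$ in the unbounded case. In the remaining case it follows from (5.2), the inequality $z_0\ge w(K)$, and the identity

$$\min\{G_t^\pm,Aw(u)\}=\min(G_t^\pm,Az_0)+A\int_{z_0}^{w(u)}1\{G_t^\pm>Az\}\,dz .$$

For $u\ge0$ let $\lambda(u)=\min\{1,(u/K-1)_+\}$, and define

$$\phi_t(\pm u)=\{1-\lambda(u)\}D_t(\pm u)+\lambda(u)\Gamma_t^\pm .$$

By (5.4), $D_t\ge\phi_t+H_t$ on the whole line.

*Step 2: the bounded part.* The function $\phi_t$ vanishes at zero. It is Lipschitz with constant at most $3L+\{w(K)+b_0\}/K$, and it is constant on each of $(-\infty,-2K]$ and $[2K,\infty)$. By S2 and the choice of $\gamma$, we have $E\phi_t(u)\ge\gamma\chi(u)$.

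Apply Lemma 3.3 to the vectors $v/(2K)$, with $\epsilon=\gamma/4$ and $\zeta_t(a)=E\phi_t(2Ka)-\phi_t(2Ka)$. Since $\chi(u/(2K))\le\chi(u)$, we obtain

$$\sum_t\phi_t(v_t)\ge\frac{3\gamma}4\sum_t\chi(v_t)-R_1\quad(v\in W),\tag{5.5}$$

where $R_1\ge0$ and $[R_1]_p\le C$.

*Step 3: the tail part.* In the bounded case put $R_2=0$. In the unbounded case $w$ is strictly increasing. Let $M$ be its inverse, and put

$$\epsilon=\frac{\gamma}{4Az_0},\qquad B_z=\{t:G_t>Az\},\qquad R_2=A\int_{z_0}^\infty\Psi_\epsilon(B_z)\,dz .$$

The indices belong to $B_z$ independently, each with probability at most $2P(G>Az)$. For $z\ge z_0$ this is at most $\epsilon/4$, by (5.3). Lemma 3.4 gives

$$ER_2\le\frac{CAp}{\epsilon^2}\int_0^\infty P(G>Az)\,dz=\frac{Cp\,EG}{\epsilon^2}.$$

For $v\in W$ and $z\ge z_0$, the vector $v/M(z)$ lies in $W$. Therefore

$$\sum_{t\in B_z}1\{w(|v_t|)>z\}\le\sum_{t\in B_z}\chi\Big(\frac{v_t}{M(z)}\Big)\le\epsilon\sum_{t=1}^n\chi\Big(\frac{v_t}{M(z)}\Big)+\Psi_\epsilon(B_z).\tag{5.6}$$

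To integrate this in $z$, fix $u$ and let $z_1=\max\{z_0,w(|u|)\}$. Then $M(z_1)=\max(2K,|u|)$. Since $M$ is convex and $M(0)=0$, we have $M(z)\ge M(z_1)z/z_1$ for $z\ge z_1$. Hence

$$\int_{z_0}^\infty\chi\Big(\frac u{M(z)}\Big)dz\le(z_1-z_0)+z_1\chi\Big(\frac u{2K}\Big)\le2\{w(|u|)-z_0\}_++z_0\chi(u).$$

Together with (5.6) and the definition of $H_t$, this yields

$$\sum_tH_t(v_t)\ge(1-2A\epsilon)\sum_t\{w(|v_t|)-z_0\}_+-A\epsilon z_0\sum_t\chi(v_t)-R_2 .$$

Now $2A\epsilon\le1$ and $A\epsilon z_0=\gamma/4$. So in both cases

$$\sum_tH_t(v_t)\ge-\frac\gamma4\sum_t\chi(v_t)-R_2 .\tag{5.7}$$

*Step 4: conclusion.* Adding (5.5) and (5.7) gives

$$\sum_tD_t(f(x_t))\ge\frac\gamma2\,n\,d_n^2(f)-R_1-R_2\qquad(f\in W).$$

For a fixed design $d_n=d_\mu$, and we are done. For an iid design, the bounds on $R_1$ and $R_2$ hold unconditionally because they do not depend on the points. Theorem 3.5 with $\epsilon=1/3$ gives

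$$n\,d_\mu^2(f)\le2n\,d_n^2(f)+\tfrac32Z\qquad(f\in W),$$

with $[Z]_p\le C$. Take $c=\gamma/4$ and $R=R_1+R_2+Z$. ∎

## APPENDIX

PROOF OF LEMMA 3.1. We adapt the lower barrier method of Batson, Spielman and Srivastava (2012). The potential is the form given by Allen-Zhu, Liao and Orecchia (2015), and indices are drawn at random as in Lee and Sun (2015). We add a second move, the deletion of a coordinate, and show that it does not lower the potential. The accounting, with at most $k$ deletions and $O(p)$ other moves, is modeled on the count of local minima of arrangements in Clarkson (1993).

*The potential.* A state consists of a set $T\subset\{1,\dots,n\}$ and weights $a_t\ge0$ for $t\in T$. Let $W_T\subset\mathbb R^T$ be the space of restrictions to $T$ of vectors in $W$, with the Euclidean inner product. Let $q\le p$ be its dimension. Define $z_t\in W_T$ by $\langle z_t,u\rangle=u_t$ for all $u\in W_T$. Then $\sum_{t\in T}z_tz_t'=I$ on $W_T$.

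Let $Q=\sum_{t\in T}a_tz_tz_t'$ have eigenvalues $\lambda_1\le\dots\le\lambda_q$ on $W_T$, and put

$$\Phi=\max_{l<\lambda_1}\big\{l-\operatorname{tr}(Q-lI)^{-1}\big\}.$$

Set $\Phi=\infty$ if $q=0$. For $q\ge1$ the expression in braces tends to $-\infty$ at both ends of its range. So the maximum is attained, and the maximizer satisfies $\operatorname{tr}(Q-lI)^{-2}=1$. Clearly $\Phi<\lambda_1$. When all weights vanish, $\Phi=-2\sqrt q\ge-2\sqrt p$.

*Deleting an index of weight zero does not decrease $\Phi$.* Let $T'=T\setminus\{t\}$, where $a_t=0$. Every $i$-dimensional subspace of $W_{T'}$ is the restriction of an $i$-dimensional subspace of $W_T$. Restriction preserves the form $\sum_ja_ju_j^2$ and does not increase $\|u\|$. By the Courant–Fischer theorem, the new eigenvalues satisfy $\lambda_i'\ge\lambda_i$ for $i\le q'=\dim W_{T'}$. Also $q'\le q$. Hence for every $l<\lambda_1$,

$$\sum_{i\le q'}(\lambda_i'-l)^{-1}\le\sum_{i\le q}(\lambda_i-l)^{-1}.$$

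*Loading an index increases $\Phi$.* Suppose $q\ge1$, and let $l$ be the maximizer. Put

$$U=(Q-lI)^{-1},\qquad b_t=z_t'U^2z_t,\qquad c_t=z_t'Uz_t .$$

Then $\sum_tb_t=1$, and $\sum_tc_t=\operatorname{tr}U\le\sqrt p$ by the Cauchy–Schwarz inequality. So the set

$$J=\{t\in T:b_t>0,\ c_t\le2\sqrt p\,b_t\}$$

has mass $\beta=\sum_{t\in J}b_t\ge1/2$. To *load* $t\in J$ is to add $\alpha=1/(\sqrt p\,b_t)$ to $a_t$. By the Sherman–Morrison formula, this lowers $\operatorname{tr}(Q-lI)^{-1}$ by

$$\frac{\alpha b_t}{1+\alpha c_t}\ge\frac1{3\sqrt p}.$$

The same $l$ remains admissible, so $\Phi$ rises by at least $1/(3\sqrt p)$.

*The random set.* Put $\eta=p/(2k)\le1/2$. Start with $T=\{1,\dots,n\}$ and all weights zero. At each step draw $t\in J$ with probability $b_t/\beta$. Then, by an independent coin, load it with probability $\eta$ and delete it otherwise. Stop when $9p$ loads have been made or when $q=0$. This takes at most $9p+n$ steps. Let $S$ be the set of deleted indices. The construction does not involve any particular vector.

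*The probability of a favorable run.* Fix $v\in W$ with $\sum_t\chi(v_t)\le k$. Call $t$ *large* if $|v_t|>1$. There are at most $k$ large indices, and the sum of $v_t^2$ over the other indices is at most $k$. In a given state, call $t\in J$ *cheap* if it is not large and $v_t^2\le4kb_t/\eta$. The probability of drawing an index that is neither large nor cheap is at most

$$\frac1\beta\sum_{t\text{ not large}}\frac{\eta v_t^2}{4k}\le\frac\eta2 .$$

So either a large index is drawn with probability at least $1-\eta$, or a cheap one is drawn with probability at least $\eta/2$.

Call a step *favorable* if it deletes a large index or loads a cheap one. In every state that is not terminal, either a favorable deletion has probability at least $(1-\eta)^2$, or a favorable load has probability at least $\eta^2/2$.

Suppose that $i$ loads remain and that $T$ contains $j$ large indices. By induction on $i+j$, all remaining steps are favorable with probability at least $(1-\eta)^{2j}(\eta^2/2)^i$. In a terminal state this probability is one. Since $1-\eta\ge4^{-\eta}$, the whole run is favorable with probability at least

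$$(1-\eta)^{2k}\Big(\frac{\eta^2}2\Big)^{9p}\ge4^{-p}\Big(\frac{p^2}{8k^2}\Big)^{9p}\ge\Big(\frac p{4k}\Big)^{18p}.$$

*The outcome of a favorable run.* Only large indices are deleted, so $|S|\le k$. Large indices are never loaded, so every deleted index has weight zero. If the run ends with $q=0$, then $v$ vanishes off $S$. Otherwise $9p$ loads have been made, and

$$\lambda_1>\Phi\ge-2\sqrt p+\frac{9p}{3\sqrt p}=\sqrt p .$$

Each load was cheap, so it added at most $4k/(\eta\sqrt p)$ to $\sum_ta_tv_t^2$. Therefore

$$\sqrt p\sum_{t\notin S}v_t^2\le\sum_{t\notin S}a_tv_t^2\le\frac{36k\sqrt p}\eta .$$

That is, $\sum_{t\notin S}v_t^2\le72k^2/p$. ∎
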